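# Notes on the Cost of Symmetries in Deep ReLU-Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two 2-layer ReLU networks with the same network function are related by a few local transformations, which need no further layers and hardly any further neurons. For deep networks a complete set of transformations is known, but without bounds on the objects passed on the way. We prove such bounds for all depths and all weights. Three identities, each involving at most twelve neurons, connect any two equivalent networks with $L$ hidden layers and $N$ neurons in total through networks with at most $L+3$ hidden layers and $3N+o(N)$ neurons. Finally, we show that overhead of both kinds is unavoidable. Already for $L=2$, every set of identities of bounded size needs an additional layer and $\Omega(\sqrt N)$ auxiliary neurons.

## 1 Introduction

Let $\sigma(x)=\max\{x,0\}$. A ReLU network on $\mathbb R^d$ is a list of neurons $z_j=\sigma(n_j)$ together with some outputs. Each pre-activation $n_j$ is an affine combination of the inputs and of earlier neurons, and each output is an affine combination of inputs and neurons. Inputs lie in layer $0$, and a neuron lies one layer above the highest neuron it reads.

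Connections may skip layers. They play the role of the linear neuron in [10]. A network with $N$ neurons fits into a fully connected network with the same number of hidden layers and width $N+2d$.

**Definition 1.** *Let $D\subseteq\mathbb R^d$ be a non-empty polyhedron, for example $\mathbb R^d$ or $[0,1]^d$. Two networks are equivalent if their outputs agree on $D$. An equioutput transformation turns a network into an equivalent one.*

Three equioutput transformations are familiar.

(1) $\pi$: a reordering of the neurons.

(2) $\rho$: a rescaling, based on $\sigma(\lambda n)=\lambda\sigma(n)$ for $\lambda>0$.

(3) $\psi$: a flip, based on $\sigma(n)-\sigma(-n)=n$.

Petzka, Trimmel and Sminchisescu [10] showed that these explain all equivalences between irreducible networks with one hidden layer. Their theorem is useful for two reasons. The transformations are local, so invariance under them can be checked on a few neurons. They also barely enlarge the network, so invariance only has to be checked on networks of about the given size.

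This raises the question of how much of the theorem survives in deep networks. Do finitely many local transformations suffice if the intermediate networks must stay comparable to the given ones in size and depth?

We show that they do, with no assumption of genericity or irreducibility (Theorem 1). The size grows by a constant factor and the depth by three layers, independently of the input dimension and the weights. We also prove that the overhead cannot be removed in either depth or auxiliary neurons, whichever local transformations are used (Theorems 2 and 3).

## 2 Known characterizations

The result that we extend reads as follows.

**Theorem [10]** Two irreducible ReLU networks with one hidden layer and one output that agree on $\mathbb R^d$ differ by a composition of transformations $\pi$, $\rho$ and $\psi$.

Dereich and Kassing [4] determined the minimal representations of such functions, and Ramakrishnan [12] treated several outputs. For deep networks, [11], [13] and [7] give situations in which $\pi$ and $\rho$ are the only symmetries. In general, symmetries of single layers do not suffice [15]. Gegenfurtner, Grillo and Montúfar [6] describe all equivalences between generic bottleneck networks with two hidden layers.

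The closest result to ours is due to Zhang and Bölcskei.

**Theorem [16]** Two non-degenerate ReLU networks of any depth with real weights realize the same function $[0,1]^d\to[0,1]$ if and only if the Łukasiewicz formulas extracted from them are related by finitely many applications of the Riesz MV axioms.

This theorem rests on the completeness of many-valued logic. It comes with no bound on size or depth, and the intermediate objects need not be networks.

Our proofs borrow several ideas. Splitting on the phases of neurons and closing each branch with a Farkas certificate is standard in network verification [8]. The transformation $\chi$ below is a finite-difference analogue of the relations among Heaviside functions in [14]. Theorem 2 uses an alternating sum along a flag, as in [9]. Theorem 3 adapts the forcing argument of Galesi, Kołodziejczyk and Thapen [5] from monomials to real linear forms.

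## 3 Deep ReLU networks

We use the following forms of the two reductions of [10], in both directions.

(R1) A neuron whose outgoing weights are all zero can be deleted or inserted.

(R2) Two neurons with the same incoming weights and bias can be merged by adding their outgoing weights. Conversely, a neuron can be split.

All other transformations that we consider are local in the following sense.

**Definition 2.** *An affine combination $r$ of inputs and neurons is a $k$-local identity if one can choose at most $k$ neurons with the following property: $r=0$ for every input in $D$ and every assignment of real values to the neurons that satisfies $z=\sigma(n)$ at the chosen ones.*

*A $k$-local step adds $r$ to an output, or to the pre-activation of a neuron that comes after the chosen neurons and those in $r$. We also count $\pi$, R1 and R2 as $k$-local steps.*

Local steps are reversible equioutput transformations. Any valid identity between ReLU expressions with at most $k$ neurons gives $k$-local steps, whatever is substituted for its variables. In particular $\rho$ and $\psi$ are $2$-local.

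Every neuron can be unfolded into a formula in the inputs, in which equal terms are collected. In a sequence of steps from $f_1$ to $f_2$, we call a neuron **auxiliary** if its formula is not that of a neuron of $f_1$ or $f_2$.

With one hidden layer on $\mathbb R^d$, the transformations of [10] can be applied to one neuron at a time. This suggests the following hypothesis, which will need an adjustment.

**Working hypothesis:** For some $k$, equivalent networks are connected by $k$-local steps that use no additional layer and only a bounded number of auxiliary neurons at a time.

We first introduce two further transformations. An **atom** is an expression $c\,\sigma(n)$ or $c\,(\sigma(n)-n)$ with $c\ge0$, or an affine function of the inputs that is non-negative on $D$. Atoms are non-negative, and $0$ is an atom. A **block** of order $q$ is a mixed difference

$$[y;g_1,\dots,g_q]=\sum_{I\subseteq\{1,\dots,q\}}(-1)^{q-|I|}\,\sigma\Big(y+\sum_{i\in I}g_i\Big).$$

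It vanishes wherever one of its entries $g_i$ vanishes. Besides $\psi$, we allow real multiples of two identities.

($\nu$) $\sigma(-a_1-a_2-a_3-a_4)=0$ for atoms $a_1,\dots,a_4$.

($\chi$) $[y;c_1\sigma(n_1),\dots,c_q\sigma(n_q)]=0$ for $q\in\{2,3\}$ and $c_i\in\mathbb R$, whenever $-(n_1+\dots+n_q)$ is an atom.

The identity $\chi$ holds because at every point some $n_i$ is non-positive. Both $\nu$ and $\chi$ are $12$-local.

**Example 1.** *The block $[x_1;\sigma(x_2),-\sigma(-x_2)]$ and one flip give*

$$\sigma(x_1+\sigma(x_2))+\sigma(x_1-\sigma(-x_2))=\sigma(x_1)+\sigma(x_1+x_2).$$

**Example 2.** *The network $\sigma(-\sigma(x_1)-\dots-\sigma(x_d))$ computes zero. Up to a flip, this is the always-active neuron of [10, Example 2]. The identity depends on all $d+1$ neurons, so no fixed $k$ makes it $k$-local for all $d$.*

Example 2 is the main obstacle. Grouping its terms along a tree removes it by local steps, but costs about $\log d$ additional layers. Two lemmas show that one additional layer is enough.

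**Definition 3.** *An expression built on top of a network is removable if any multiple of it that occurs as a summand of an output, or of the pre-activation of a later neuron, can be deleted by $\pi$, R1, R2, $\psi$, $\nu$ and $\chi$ without changing the network underneath. The spare neurons of a removal are those of the expression and those inserted on the way. We count how many are present at the same time.*

Let $F_0=4$, $F_1=3$ and $F_k=F_{k-1}+F_{k-2}-3$. For $k\geq1$, the numbers $F_k-3$ are the Fibonacci numbers $0,1,1,2,3,\dots$

**Lemma 1.** *Let $b_1,\dots,b_k$ be atoms and let $w$ be a sum of at most $F_k$ atoms, all in layers at most $L$. Let $\lambda\ge2^k$ and*

$$v=-w-\lambda(b_1+\dots+b_k).$$

*Let $y$ be an affine combination of inputs and existing neurons in layers at most $L+1$. Then $[y;c\,\sigma(v),b_1,\dots,b_k]$ is removable in $2^{O(k)}$ steps, with $O(2^k)$ spare neurons in layers at most $L+2$.*

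**Lemma 2.** *Let $a_1,\dots,a_m$ be atoms in layers at most $L$, where $m\geq 2$. The neuron $e=\sigma(-a_1-\dots-a_m)$ is removable in $m^{O(\log m)}$ steps*

*(i) with $O(m^{3/2})$ spare neurons in layers at most $L+2$, and also*

*(ii) with $O(m^{3/4})$ spare neurons in layers at most $L+3$.*

The idea is to consider $\sigma(\mu e)$ as a function of the number $\mu$. Lemma 1 removes a finite difference of this function of order $O(\log m)$. The values for $\mu\le0$ are removed by $\nu$. What remains of the finite difference is a positive multiple of $e$.

We can now state the main result. All proofs are in the appendix.

**Theorem 1.** *Let $f_1$ and $f_2$ be ReLU networks with at most $L$ hidden layers and $N\ge2$ neurons in total. If they are equivalent, then $f_2$ can be obtained from $f_1$ by $\pi$, R1, R2, $\psi$, $\nu$ and $\chi$*

*(i) through networks with at most $L+2$ hidden layers and $O(N^{3/2})$ neurons, and also*

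*(ii) through networks with at most $L+3$ hidden layers and $3N+O(N^{3/4})$ neurons, of which at most $2N+O(N^{3/4})$ are auxiliary.*

*In both cases $3^N N^{O(\log N)}$ steps per output suffice. All implied constants are absolute.*

Rescalings $\rho$ are not needed, so they are consequences of the other transformations. For $L=1$, the theorem of [10] has smaller overhead than Theorem 1. The next section shows that this is special to one hidden layer.

**LeakyReLUs** For $\mu\ne1$, the activation $\sigma_\mu(x)=\mu x+(1-\mu)\sigma(x)$ can be exchanged for $\sigma$ neuron by neuron, using connections that skip layers. Sizes and layers are unchanged, so Theorem 1 carries over with the translated identities.

## 4 Unavoidable overhead

Both parts of the working hypothesis fail for two hidden layers. In this section $D$ is the whole input space, and we allow all $k$-local steps. The empty network has no neurons and output $0$.

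**Theorem 2.** *If $d>k$, no sequence of $k$-local steps through networks with at most two hidden layers connects the network of Example 2 to the empty network.*

The sizes of the intermediate networks are unrestricted here. The obstruction is not a lack of expressive power, since two hidden layers represent every continuous piecewise linear function [3].

**Theorem 3.** *There is $c>0$ such that for infinitely many $N$ some network with two hidden layers and $N$ neurons computes zero and has the following property. For every $k\le cN$, every sequence of $k$-local steps from it to the empty network passes through a network with at least $c\sqrt N$ auxiliary neurons.*

Here the depths and the number of steps are unrestricted. The theorem counts auxiliary neurons, and it does not exclude that original neurons are deleted in the meantime.

## 5 Conclusion

The description of equivalent ReLU networks by local transformations extends from one hidden layer to all depths. It costs a constant factor in size and three layers. Unlike in the 2-layer case, an additional layer and an unbounded number of auxiliary neurons are necessary.

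Our bounds do not match. The worst-case number of auxiliary neurons lies between $c\sqrt N$ and $2N+o(N)$, and we do not know whether polynomial size is possible with a single additional layer.

## A Proof of Lemma 1

A block is symmetric in its entries and satisfies

$$[y;g+g',\dots]=[y;g,\dots]+[y+g;g',\dots],\qquad [y;-g,\dots]=-[y-g;g,\dots],\tag{1}$$

$$[y;g_1,g_2,\dots,g_q]=[y+g_1;g_2,\dots,g_q]-[y;g_2,\dots,g_q].\tag{2}$$

The two sides of each equation differ only by neurons that cancel in pairs, so R1 and R2 pass from one side to the other. By R2, each block can have its own copies of its $2^q$ outer neurons.

We use two consequences.

- By (2), we may *drop* entries: a block is a signed sum of blocks that keep only some chosen entries.
- A summand $n$ of an entry can be replaced by $\sigma(n)-\sigma(-n)$, and conversely. This takes at most one flip in each outer neuron.

*Proof.* We use induction on $k$. If $k\le1$, then $-v$ is a sum of at most four atoms. By $\nu$ we delete $c\,\sigma(v)$ from the pre-activations of the outer neurons, which then cancel in pairs.

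Let $k\ge2$. Write $w=w'+w''$, where $w'$ is a sum of at most $F_{k-1}-1$ atoms and $w''$ is a sum of at most $F_{k-2}-2$ atoms. Put

$$n_1=-w'-\tfrac\lambda2(b_1+\dots+b_{k-1}),\qquad n_2=n_1-b_k .$$

Both have the form required of $v$ for the index $k-1$. Since $b_k=n_1-n_2$, we can replace the entry $b_k$ by

$$\sigma(n_1)-\sigma(-n_1)-\sigma(n_2)+\sigma(-n_2).$$

By (1), the block splits into four blocks.

If the new entry is $\pm\sigma(n_i)$, we drop $c\,\sigma(v)$. This leaves two blocks of the form $[y';\pm\sigma(n_i),b_1,\dots,b_{k-1}]$, which are removable by induction.

Suppose the new entry is $\pm\sigma(-n_i)$. Put $m_1=v-n_i$ and $m_2=m_1+b_{k-1}$. Then

$$m_j=-\big(w''+\mu b_k+\mu' b_{k-1}\big)-\tfrac\lambda2(b_1+\dots+b_{k-2})$$

with $\mu\in\{\lambda,\lambda-1\}$ and $\mu'\in\{\frac\lambda2,\frac\lambda2-1\}$. These coefficients are non-negative, so $m_1$ and $m_2$ have the required form for the index $k-2$. We replace the entry $b_{k-1}=m_2-m_1$ as before and split again into four blocks.

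- If the new entry is $\pm\sigma(m_j)$, we drop $c\,\sigma(v)$ and $\pm\sigma(-n_i)$ and apply the induction hypothesis for $k-2$.
- If it is $\pm\sigma(-m_j)$, we keep only the three entries containing $\sigma(v)$, $\sigma(-n_i)$ and $\sigma(-m_j)$. Their pre-activations add up to $v-n_i-m_j\in\{0,-b_{k-1}\}$, so $\chi$ applies.

The inserted neurons $\sigma(\pm n_i)$ and $\sigma(\pm m_j)$ lie in layers at most $L+1$. Hence every $y'$ satisfies the assumption on $y$, and all outer neurons lie in layers at most $L+2$.

We remove the blocks one after the other. During a recursive call, the current level holds $O(2^k)$ neurons. Summing over the levels gives $O(2^k)$ spare neurons. Each level makes $O(2^k)$ steps and a bounded number of recursive calls, which gives $2^{O(k)}$ steps. $\square$

## B Proof of Lemma 2

*Proof.* (i) Let $k\ge2$ be minimal with $F_k\ge m$. With $\varphi$ the golden ratio, $k\le\log_\varphi m+O(1)$. Since $\log_\varphi2<1.45$, we have $k2^k=O(m^{3/2})$.

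Put $u=-a_1-\dots-a_m$ and $\varepsilon=1/(k2^k)$. Consider the block with $k+1$ equal entries

$$E=[-k\varepsilon e;\varepsilon e,\dots,\varepsilon e]=\sigma(\varepsilon e)+\sum_{j=0}^{k}(-1)^{j+1}\binom{k+1}{j+1}\sigma(-j\varepsilon e).$$

Each $j\varepsilon e$ is an atom, so $\nu$ removes all terms of the sum. By $\psi$ and $\nu$, the term $\sigma(\varepsilon e)$ can be replaced by $\varepsilon e$. Steps are reversible, so we can replace $e$ by $E/\varepsilon$. It remains to remove $E$.

We keep the first entry $\varepsilon\sigma(u)$ and treat the other $k$ entries in turn. By $\psi$, the current entry becomes $\varepsilon\sigma(-u)+\varepsilon u$. By (1), we split off the block with entry $\varepsilon\sigma(-u)$. This block also has the entry $\varepsilon\sigma(u)$, so dropping the other entries and applying $\chi$ with $q=2$ removes it.

From the remaining entry $\varepsilon u$ we split off the summands $-\varepsilon a_1,\dots,-\varepsilon a_m$ one at a time. For each resulting block we go on to the next entry, and we remove that block completely before splitting off the next summand. Thus only $O(k)$ blocks are present at any time.

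When all $k$ entries have been treated, the second equation in (1) brings the current block, up to sign, into the form

$$[y;\varepsilon\sigma(u),b_1,\dots,b_k],\qquad b_i=\varepsilon a_{l_i}.$$

Each index occurs at most $k$ times among the $l_i$, and $k2^k\varepsilon=1$. Hence

$$u=-w-2^k(b_1+\dots+b_k),$$

where $w$ is a non-negative combination of $a_1,\dots,a_m$. Since $m\le F_k$, Lemma 1 removes this block.

In total we use $O(k2^k)$ spare neurons in layers at most $L+2$, and $m^k2^{O(k)}=m^{O(\log m)}$ steps.

(ii) Group the atoms into sums $s_1,\dots,s_q$ of at most $q=\lceil\sqrt m\rceil$ atoms each. For $i=1,\dots,q$, replace $s_i$ by $\sigma(s_i)-\sigma(-s_i)$ in the pre-activation of $e$, and remove $\sigma(-s_i)$ from it by (i). Meanwhile $e$ lies in a layer at most $L+3$.

The result is $\sigma(-\sigma(s_1)-\dots-\sigma(s_q))$, which has $q$ atoms in layers at most $L+1$. Part (i) removes it within $L+3$ layers. We have used $q+O(q^{3/2})=O(m^{3/4})$ spare neurons and $m^{O(\log m)}$ steps. $\square$

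## C Proof of Theorem 1

*Proof.* By R1, insert the neurons of $f_2$ into $f_1$. List all neurons in order as $z_j=\sigma(n_j)$, $1\le j\le N$. For one output, let $t$ be the affine combination used by $f_2$ minus the one used by $f_1$. If we can add $t$ to this output, then we treat all outputs in turn and finally delete the neurons of $f_1$.

Both $t$ and $-t$ are non-positive on $D$, and $\psi$ replaces $\sigma(t)-\sigma(-t)$ by $t$. Since steps are reversible, it suffices to show that $\sigma(t)$ is removable whenever $t\le0$ on $D$.

**Certificates.** Put

$$p_{j,+}=z_j-n_j,\qquad p_{j,-}=z_j,\qquad p_{j,0}=p_{j,+}+p_{j,-}.$$

For a word $s\in\{+,-,0\}^i$ with $i\le N$, let $p_s=\sum_{j\le i}p_{j,s_j}$. We claim that for some $M\ge0$ and all words $s$ of length $N$, the expression $Mp_s-t$ is a sum of $2N+1$ atoms.

Write $D=\{w_1\ge0,\dots,w_h\ge0\}$ with affine functions $w_i$. Regard the $z_j$ as independent variables, and multiply all constant terms by a new variable $x_0$. Consider the polyhedral cone

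$$K=\{(x_0,x,z)\mid x_0\ge0,\ w_i\ge0,\ z_j\ge0,\ z_j-n_j\ge0\text{ for all } i,j\}.$$

At a point of $K$ with $p_s\le0$, one of $z_j$ and $z_j-n_j$ vanishes for each $j$. Hence $z_j=\sigma(n_j)$ for all $j$, and $t$ takes the value computed by the homogenized network at $(x_0,x)$.

For $x_0>0$ this value is non-positive, because $x/x_0\in D$. For $x_0=0$ the same follows by continuity, after adding a small positive multiple of $(1,x')$ with $x'\in D$.

By Farkas' lemma, $-t$ is therefore a non-negative combination of $x_0$, the $w_i$, the $z_j$, the $z_j-n_j$ and $-p_s$. Set $x_0=1$ and collect the terms with $x_0$ and the $w_i$ into one affine atom. This proves the claim for one word $s$, with a constant $M_s$. The constant may be increased, since $p_s$ is a sum of atoms $z_j$ and $z_j-n_j$. So $M=\max_sM_s$ works for all words.

**Splitting.** Let $s$ be a word of length $j-1<N$ and let $y=t-Mp_s$. Apply $\chi$ to the block $[y;-M\sigma(n_j),-M\sigma(-n_j)]$, and use $\psi$ to replace $\sigma(-n_j)$ by $z_j-n_j$. With a bounded number of steps and temporary neurons, this replaces $\sigma(t-Mp_s)$ by

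$$\sigma(t-Mp_{s+})+\sigma(t-Mp_{s-})-\sigma(t-Mp_{s0}).$$

Starting from the empty word, we traverse this ternary tree depth first. At a word of length $N$, the claim and Lemma 2 with $m=2N+1$ remove the neuron.

**Counting.** Besides the current neuron, at most two neurons wait on each of the $N$ levels of the tree. They lie in layers at most $L+1$. The $N$ original neurons are never changed. So at any time the network has at most $3N+O(1)$ neurons in addition to the spare neurons of one application of Lemma 2. The two parts of that lemma give (i) and (ii). The tree has fewer than $3^{N+1}$ nodes, which gives the bound on the number of steps. $\square$

## D Proof of Theorem 2

*Proof.* Suppose such a sequence exists. For $s\in\{\pm1\}^d$, let $x_s=(s_1\varepsilon,s_2\varepsilon^2,\dots,s_d\varepsilon^d)$.

For small $\varepsilon>0$, the sign of a non-zero affine function at $x_s$ is non-zero and is determined by its first non-zero coefficient, starting with the constant term. It therefore depends on at most one $s_i$. Fix $\varepsilon$ so that this holds for all non-zero first-layer pre-activations in the sequence.

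For a pre-activation $n$ occurring in the sequence, viewed as a function of $x$, define

$$I(n)=\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,\|\nabla n(x_s)\|_\infty .$$

If $n$ reads fewer than $d$ neurons, then $\nabla n(x_s)$ is independent of some $s_i$, and so $I(n)=0$.

To a network with output $\ell(x)+\sum_jc_jz_j$, where $\ell$ is affine, assign the number $\Phi=\sum_jc_jI(n_j)$. The empty network has $\Phi=0$. In Example 2, the gradient of the second-layer pre-activation has norm $1$ unless all $s_i=-1$, in which case it vanishes. So that network has $\Phi=-(-1)^d$. We obtain a contradiction by showing that every step preserves $\Phi$.

This is clear for $\pi$, R1 and R2. It is also clear for steps applied to a pre-activation, since they change none of the functions $n_j$.

Suppose a step adds $r=\ell(x)+\sum_jc_jz_j$ to the output, and let $S$ be the set of chosen neurons in Definition 2. First-layer neurons have $I(n_j)=0$. A second-layer neuron outside $S$ is unconstrained and is read by no neuron, so $c_j=0$.

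Let $\zeta$ be the vector of values of the first-layer neurons outside $S$. For each second-layer neuron $j\in S$, write

$$n_j=h_j(x)+\lambda_j(\zeta),$$

where $\lambda_j$ is linear and $h_j$ collects the bias, the inputs and the neurons in $S$. If $\lambda_j=0$, then $n_j$ reads at most $k<d$ neurons, so $I(n_j)=0$. Divide the remaining indices into groups with proportional $\lambda_j$. Within one group $G$, write $\lambda_j=\mu_j\lambda$.

The identity $r=0$ holds for all $x$ and all $\zeta$ independently. So for fixed $x$, the function $\sum_jc_j\sigma(h_j(x)+\lambda_j(\zeta))$ is affine in $\zeta$. Its kinks along each hyperplane must cancel, which means

$$\sum_{j\in G:\ h_j(x)/\mu_j=\theta}c_j|\mu_j|=0\qquad\text{for all }x\text{ and all }\theta\in\mathbb R.\tag{3}$$

Now substitute the true values $\zeta(x)$. Near $x_s$, all functions $n_j/\mu_j=h_j/\mu_j+\lambda(\zeta(x))$ with $j\in G$ are affine. Apply (3) at a nearby point where distinct ones among them take distinct values. It shows that the numbers $c_j|\mu_j|$ add up to zero over each class of equal affine functions. Hence

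$$\sum_{j\in G}c_j\|\nabla n_j(x_s)\|_\infty=0$$

for every $s$. Summing over $s$ with signs and over all groups gives $\sum_jc_jI(n_j)=0$. $\square$

## E Proof of Theorem 3

We use the linear lower bound on the resolution width of random 3-CNF formulas [2], in the form given by the characterization of width in [1].

**Theorem [1, 2]** There is $c_0>0$ such that for every large $n$ there are an unsatisfiable 3-CNF formula with $n$ variables and $O(n)$ distinct clauses, and a non-empty family $\mathcal H$ of partial assignments, with the following properties. Partial assignments are viewed as sets of true literals.

(a) $\mathcal H$ is closed under subsets.

(b) No member of $\mathcal H$ falsifies a clause.

(c) A member with fewer than $c_0n$ literals can be extended within $\mathcal H$ to any given variable.

*Proof of Theorem 3.* **The network.** There is one input $x_l$ for each of the $2n$ literals. Let $p_i,q_i$ be the inputs for the two literals of the $i$-th variable, and put

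$$m_i=\sigma(p_i)+\sigma(-q_i)-\sigma(p_i-q_i),\qquad t=1-\sum_im_i-\sum_{C}\sigma\Big(1-\sum_{l\in C}x_l\Big).$$

Here $C$ runs over the clauses, and we call the neurons in the last sum *clause neurons*. The network has output $\sigma(t)$ and $N=\Theta(n)$ neurons.

We have $m_i=\min\{p_i,q_i\}+\sigma(-p_i)+\sigma(-q_i)$, so $m_i\ge0$ and $m_i\ge\min\{p_i,q_i\}$. Given $x$, set for each variable a literal with the larger input to true. Some clause $C$ is then false, and it satisfies $\sum_{l\in C}x_l\le\sum_im_i$. Hence $t\le0$, and the network computes zero.

Consider a sequence of $k$-local steps from this network, at time $0$, to the empty network, at time $T$. Suppose it never has more than $s$ auxiliary neurons, and put $S=s+1$.

**A modified evaluation.** Let $X=\{x\ge0\mid p_iq_i=0\text{ for all }i\}$. We evaluate networks at $x\in X$ as usual, except that every neuron whose formula is that of a clause neuron receives the value $0$. The modified value of a neuron depends only on its formula.

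On $X$, the modified values of the original neurons are affine in $x$. They equal $p_i$ for $\sigma(p_i)$ and $\sigma(p_i-q_i)$, they equal $1$ for $\sigma(t)$, and they equal $0$ otherwise.

Each auxiliary pre-activation, and the output, is thus an affine function of $x$ plus a combination of auxiliary neurons. So the modified output at time $\tau$ has the form $G_\tau(A_\tau x)$, where $G_\tau$ is piecewise affine and $A_\tau$ is a matrix with at most $S$ rows and one column for each literal.

**Conditions.** A *condition* is a sequence $\alpha=(l_1,\dots,l_h)$ of distinct literals whose underlying set lies in $\mathcal H$. An *extension* is a condition obtained by appending literals. Let $x_\alpha(\lambda)\in X$ have the coordinate $\lambda^{h+1-j}$ at $l_j$, and $0$ elsewhere. The *value* of $\alpha$ at time $\tau$ is $0$ if the modified output at $x_\alpha(\lambda)$ vanishes for all large $\lambda$, and $1$ otherwise.

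Whether $G_\tau$ vanishes at a point is determined by the signs of finitely many affine functions. For large $\lambda$, the sign of such a function at $A_\tau x_\alpha(\lambda)$ is the sign of its linear part on the first column of $\alpha$ where this part is non-zero. If there is no such column, it is the sign of the constant term. Consequently:

> (∗) The value of $\alpha$ at time $\tau$ is unchanged if we delete literals whose columns lie in the span of the preceding columns.

We say that $\alpha$ *forces* $b$ at time $\tau$ if $\alpha$ and all its extensions have value $b$. Let $r_\tau(\alpha)$ be the rank of the columns of $\alpha$ in $A_\tau$, and define

$$g_\tau(\alpha)=\max\{r_\tau(\beta)-r_\tau(\alpha)\mid\beta\text{ extends }\alpha\}\in\{0,\dots,S\}.$$

This number does not increase under extension. If it is $0$, then $\alpha$ forces its own value, by (∗).

*Claim.* If $\beta$ extends $\alpha$ and $g_\tau(\beta)=g_\tau(\alpha)=g$, then there is a sequence $\delta$ of at most $S$ literals such that $\alpha\delta$ and $\beta\delta$ are conditions that force the same value at time $\tau$.

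To see this, choose an extension of $\beta$ that raises the rank by $g$. Let $\delta$ consist of the $g$ appended literals at which the rank rises. By (a), both $\beta\delta$ and $\alpha\delta$ are conditions.

Since $\beta\delta$ extends $\alpha$, we get $r_\tau(\beta)+g\le r_\tau(\alpha)+g$. So the columns of $\beta$ lie in the span of those of $\alpha$. By (∗), $\alpha\delta$ and $\beta\delta$ have the same value. Both attain the maximal rank $r_\tau(\alpha)+g$, so both force it. This proves the claim.

**Narrowing to one step.** For $h=0,\dots,S+1$ we construct a condition $\alpha$ and times $i<j$ such that

- $\alpha$ has at most $2Sh$ literals,
- $\alpha$ forces $1$ at time $i$ and $0$ at time $j$,
- $g_\tau(\alpha)\le S-h$ whenever $i<\tau<j$.

For $h=0$, take the empty condition, $i=0$ and $j=T$.

Given $\alpha,i,j$, let $i'\in[i,j)$ be the last time at which some extension $\beta$ of $\alpha$ by at most $S$ literals forces $1$. Fix such a $\beta$. Let $j'\in(i',j]$ be the first time at which some extension $\gamma$ of $\beta$ by at most $S$ literals forces $0$. Both times exist, because $i$ and $j$ qualify.

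Suppose $g_\tau(\beta)=g_\tau(\alpha)$ for some $i'<\tau<j'$, and take $\delta$ from the claim. If the forced value is $1$, then $\alpha\delta$ contradicts the choice of $i'$. If it is $0$, then $\beta\delta$ contradicts the choice of $j'$. Hence $g_\tau(\gamma)\le g_\tau(\beta)<g_\tau(\alpha)$ for all such $\tau$, and $\gamma,i',j'$ have the required properties for $h+1$.

For $h=S+1$, no time can lie strictly between $i$ and $j$. So a condition $\alpha$ with at most $2S(S+1)$ literals forces different values before and after a single step.

**The last step.** The steps $\pi$, R1 and R2 preserve the formula of the output, so this step adds a $k$-local identity $r$. Call a clause *relevant* if its clause neuron is

- the formula of one of the $k$ chosen neurons, or
- the old or new formula of a neuron whose formula changes in the step.

The step preserves the true function of every pre-activation, and the original neurons have pairwise different pre-activation functions. So a neuron whose formula changes is auxiliary before or after the step. There are therefore at most $k+2s$ relevant clauses.

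Assume that $2S(S+1)+3(k+2s)<c_0n$. By (a), (b) and (c), some extension $\beta$ of $\alpha$ contains a literal of every relevant clause. At $x_\beta(\lambda)$ with $\lambda\ge1$, the relevant clause neurons have non-positive pre-activations. Their modified value $0$ thus satisfies $z=\sigma(n)$.

It follows that $r$ vanishes under the modified evaluation. By induction along the list of neurons, every neuron then has the same modified value before and after the step, and so does the output. This contradicts the choice of $\alpha$.

Therefore

$$2(s+1)(s+2)+3(k+2s)\ge c_0n .$$

For $k\le c_0n/6$ this gives $s=\Omega(\sqrt n)$. Since $N=\Theta(n)$, the theorem follows. $\square$
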